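# Polynomial-Time Completion of Every Fixed-Rank Matrix from Random Entries at the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many uniformly random entries a polynomial-time algorithm needs to complete a low-rank matrix exactly, with no assumption on its coherence or condition number. First, we give a continuation scheme that alternates low-rank fitting with a rescaling of rows and columns governed by a nonconvex penalty. For every rational $n_1\times n_2$ matrix of rank at most $r$, it recovers all but an $\varepsilon$ fraction of the entries exactly, with high probability, from $(r/\varepsilon)^{O(1)}(n_1+n_2)$ samples. Then we fix $r$ and reveal the entries of an arbitrary rational $n\times n$ matrix of rank $r$ in random order. With probability tending to one, a polynomial-time algorithm outputs the matrix at the first moment when it is the unique completion of rank at most $r$. We also determine this moment. Finally, we give an example in which it occurs after about $n\log n$ entries, while nuclear norm minimization needs order $n^2$.

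*Keywords:* Low rank matrix completion, nonconvex regularization, continuation, identifiability, hitting time.

## 1. Introduction

Let $M$ be an unknown matrix of rank $r$ whose entries are observed on a set $\Omega$. The ideal completion model is

$$\min_X\{\operatorname{rank}(X): X_{ij}=M_{ij},\ (i,j)\in\Omega\}.\tag{1.1}$$

For arbitrary $\Omega$ this is NP-hard, even at rank three [19]. The usual relaxation replaces the rank by the nuclear norm [2]. Cui and Fan [5] replace it by

$$\hat\Phi(X)=\sum_l\varphi(\sigma_l(X)),\qquad \varphi(t)=\frac{\alpha|t|}{1+\alpha|t|},\tag{1.2}$$

and run an alternating method with continuation. Their motivation is that a closer approximation of the rank should need fewer observations.

The recovery theorems of [5] concern global minimizers, whereas its algorithm seeks critical points. Those theorems also assume null space or restricted isometry conditions. Entry sampling violates these conditions, since each unobserved position gives a rank-one matrix in the null space. So the underlying question remains: *for random $\Omega$, can an efficient method match the ideal model (1.1)?*

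Most known guarantees assume incoherence. For fixed rank, coherence and condition number, $O(n\log n)$ entries suffice [14]. Hariri [11] and Yan et al. [23] recently obtained order-optimal bounds for nuclear norm minimization over incoherent classes. Recent nonconvex guarantees under incoherence appear in [1, 18]. Coherent matrices can be treated if the sampling follows their leverage scores [3].

The closest algorithmic work is that of Kelner, Li, Liu, Sidford and Tian [13]. With no incoherence assumption, they approximately complete 99% of the rows and columns from about $nr$ entries, up to a factor $r^{o(1)}$ and logarithmic factors in $n$ and the accuracy. Their full completion results need regularity of the row and column spaces. Approximate completion from $O(n)$ entries under regularity assumptions is studied in [8]. Identifiability of *generic* matrices is studied in [10, 15, 20], and a hitting-time theorem for generic rigidity is proved in [16].

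This paper makes three contributions.

1. Every rational matrix of rank at most $r$ can be completed exactly on a $1-\varepsilon$ fraction of its entries, with high probability and in polynomial time, from $(r/\varepsilon)^{O(1)}(n_1+n_2)$ random samples (Theorem 2.1). The sample size has no logarithmic factor in the dimension and does not depend on the sizes of the entries.
2. For fixed $r$ and every real $n\times n$ matrix of rank $r$, we determine when (1.1) first has $M$ as its unique solution, with probability tending to one (Theorem 3.1).
3. For fixed $r$ and every rational such matrix, a polynomial-time algorithm succeeds at that same moment, with probability tending to one (Theorem 3.2). It needs no additional entry.

Our algorithm is not the alternating method of [5]. It keeps the continuation idea and uses (1.2) to decide which rows and columns to rescale. Setting aside a few rows and columns in each round, and representing the others by a small sample, are ideas used in [13]. Reducing leverage by reweighting is related to [4, 6], and the log-determinant surrogate for rank appears in [7]. The new point is that no row is discarded. Rows are only scaled down, and a potential bounds the total scaling over arbitrarily many rounds on the same sample.

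Sect. 2 presents the continuation scheme and its analysis. Sect. 3 proves the exact recovery guarantees. Sect. 4 gives examples, and Sect. 5 concludes.

**Notation and Preliminaries.** For an $n_1\times n_2$ matrix, put
$$\|X\|_{\rm rms}=\|X\|_F/\sqrt{n_1n_2},\qquad \bar\sigma_l(X)=\sigma_l(X)/\sqrt{n_1n_2}.$$
The max-norm $\|X\|_{\max}$ is the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over all representations $X_{ij}=\langle u_i,v_j\rangle$. It bounds every entry, and its balls are semidefinite representable. A rational matrix has *bit size at most $L$* if its numerators and denominators are at most $2^L$ in absolute value. The letter $C$ denotes absolute constants. We use two standard facts.

**Fact 1.1** ([9, 22]). *To each point $\omega$ of a finite set attach a polynomial $f_\omega$ of degree at most four in $q$ real variables. Draw $N$ independent uniform points. With probability at least $1-e^{-z}$, simultaneously for all $\theta\in\mathbb R^q$, the sample frequency of $\{\omega:f_\omega(\theta)>0\}$ is within $C\sqrt{(q+z)/N}$ of its density.*

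**Fact 1.2** ([21], with the contraction and bounded differences inequalities). *Draw $N$ independent uniform positions of an $n_1\times n_2$ array. With probability at least $1-e^{-z}$, simultaneously for all $\|Y\|_{\max}\le K$, the sample mean of $|Y_{ij}|$ is within $CK\sqrt{(n_1+n_2+z)/N}$ of its mean over all positions.*

## 2. Algorithm and Convergence Analysis

In this section $M$ is a rational $n_1\times n_2$ matrix of rank at most $r$ and bit size at most $L$. The sample $\Omega$ consists of $N$ independent uniform positions. We assume that $1/\varepsilon\ge2$ is an integer.

### 2.1. A Continuation Method with Row and Column Rescaling

The algorithm keeps nonnegative integers $s,a_i,b_j$ and works with the scaled target

$$\widetilde M_{ij}=2^{\,s-L-a_i-b_j}M_{ij},$$

which is known on $\Omega$. Between rounds it keeps an estimate $X$ with

$$\operatorname{rank}(X)\le r,\qquad |\widetilde M_{ij}-X_{ij}|\le1\quad\text{on }\Omega.\tag{2.1}$$

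To *halve row $i$* is to increase $a_i$ by one and divide row $i$ of the current estimate by two. This has *cost* $1/n_1$. Halving a column is defined in the same way and has cost $1/n_2$. Each round doubles the precision everywhere and pays for this with halvings of small total cost.

The parameters are

$$K=8r^3,\qquad \tau=\frac{\varepsilon}{10^4r},\qquad \alpha=\tau^{-2},\qquad \Delta=5r\lceil\log(10\alpha K^2)\rceil,$$
$$\mu=\frac{100\Delta}{\varepsilon},\qquad \eta=\min\Big\{\frac{\tau^2}{324rK},\frac1{64r\mu}\Big\}.$$

If $Z$ has left singular vectors $p_l$, the *score* of row $i$ is

$$\ell_i(Z)=\sum_l\varphi(\bar\sigma_l(Z)^2)\,p_l(i)^2.\tag{2.2}$$

Column scores use the right singular vectors. The row scores sum to $\hat\Phi(ZZ^T/(n_1n_2))$, so $\ell_i$ is the share of the penalty (1.2) carried by row $i$.

---

**Algorithm 1** Partial completion.

**Input:** the sampled entries, $r$, $L$, $\varepsilon$. Initialize $X=0$ and $s=a_i=b_j=0$.

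Repeat the following round $6L+4$ times.

1. *Fit.* Find $Y$ with $\|Y\|_{\max}\le K$ that minimizes the sample mean of $|\widetilde M_{ij}-X_{ij}-Y_{ij}|$ to within $\eta$. Find $W$ of rank at most $2r$ that minimizes $\|Y-W\|_{\rm rms}$ to within $\eta$. The current estimate becomes $Z=X+W$.
2. *Balance.* While some row of $Z$ has score above $\mu/n_1$, or some column has score above $\mu/n_2$, halve it.
3. *Truncate.* Find $X$ of rank at most $r$ that minimizes $\|Z-X\|_{\rm rms}$ to within $\tau$.
4. *Continue.* Increase $s$ by one and double $X$. Perform a cheapest collection of halvings that restores (2.1).

**Output:** at each position, the nearest fraction to $2^{L-s+a_i+b_j}X_{ij}$ with denominator at most $2^L$.

---

### 2.2. Convergence Analysis

The analysis uses two properties of the sample.

**(S1)** For all real $\xi_i,\zeta_j$ and all $X$ of rank at most $r$: if $|\xi_i\zeta_jM_{ij}-X_{ij}|\le1$ on $\Omega$, then this holds on all but an $\eta^2$ fraction of the positions.

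**(S2)** For all $\|Y\|_{\max}\le2K$, the sample mean of $|Y_{ij}|$ is within $\eta$ of its full mean.

Both are uniform over the iterates, so the same sample serves in every round. The first proposition says that a low-rank matrix which is bounded at most positions is bounded on a large submatrix.

**Proposition 2.1.** *Suppose $\operatorname{rank}(R)\le2r$ and $|R_{ij}|\le1$ on all but an $\eta^2$ fraction of the positions. There are a row set $S$ and a column set $T$ with*

$$\frac{|S^c|}{n_1}+\frac{|T^c|}{n_2}\le\gamma:=16r\eta$$

*such that the matrix $R^\circ$, equal to $R$ on $S\times T$ and zero elsewhere, has $\|R^\circ\|_{\max}\le K$.*

The proof is in Appendix (A). The cost of balancing is controlled by the potential

$$P(X)=\sum_l\log\big(1+\alpha\bar\sigma_l(X)^2\big)\ge0.$$

**Proposition 2.2.** *Assume (S1) and (S2), and suppose that (2.1) holds at the start of a round. Then:*

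*(i) Step 4 costs at most $\varepsilon/40$.*

*(ii) If Step 2 costs $c$, then $P(X_{\rm new})+\frac34\mu c\le P(X_{\rm old})+\Delta$.*

The proof is in Appendix (B).

**Theorem 2.1.** *Let $M$ be a rational $n_1\times n_2$ matrix of rank at most $r$ and bit size at most $L$. Let $z>0$ and*

$$N\ge(Cr/\varepsilon)^C(n_1+n_2+z).$$

*With probability at least $1-2e^{-z}$, the output of Algorithm 1 equals $M$ on all but an $\varepsilon$ fraction of the positions. The running time is polynomial in $n_1,n_2,N,L$.*

The proof is in Appendix (C).

**Remark 1.** The bit size affects the number of rounds but not the number of samples. The entries of $M$ may therefore differ by factors exponential in the dimension.

## 3. Recovery Guarantees

From now on $r\ge1$ is fixed, $M$ is $n\times n$ of rank exactly $r$, and $n\to\infty$. "With high probability" (whp) means with probability $1-o(1)$. All $o(1)$ terms are uniform in $M$ but may depend on $r$.

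Write $M_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^r$. Reveal the entries one at a time in uniformly random order.

**Definition 3.1.**

- The *identifiability time* $m_*$ is the first step at which $M$ is the only real matrix of rank at most $r$ agreeing with the revealed entries.
- The *spanning time* $m_0$ is the first step at which $\{v_j:(i,j)\in\Omega\}$ spans $\mathbb R^r$ for every $i$, and $\{u_i:(i,j)\in\Omega\}$ spans $\mathbb R^r$ for every $j$.
- The number $g=g(M)$ is the smallest support size of a nonzero vector in the row space or the column space of $M$.

Always $m_*\ge m_0$. Indeed, if the $v_j$ observed in row $i$ are all orthogonal to some $x\ne0$, then replacing $u_i$ by $u_i+x$ gives a different completion. The same applies to columns.

**Theorem 3.1** (Identifiability). *For fixed $r$ and every real $n\times n$ matrix of rank $r$, whp*

$$m_*=m_0=(1+o(1))\,n^2\big(1-n^{-1/g}\big).$$

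**Theorem 3.2** (Exact completion at the identifiability time). *Fix $r$. There is a randomized algorithm, with running time polynomial in $n$ and $L$, that has the following property. For every rational $n\times n$ matrix $M$ of rank $r$ and bit size at most $L$, whp, for every $m\ge m_*$ it outputs $M$ when given $L$ and the first $m$ revealed entries.*

Before step $m_*$ another matrix of rank at most $r$ explains the data, so the observations do not yet determine $M$.

### 3.1. Identifiability

Give each position an independent Poisson process of rate one, whose points we call *arrivals*. An entry is revealed at its first arrival, which produces a uniformly random order. Let $t_0$ be the time of step $m_0$, and put

$$h=(\log n)/g.$$

If each proper subspace misses at least $g$ of the $v_j$, the span seen by one row grows at rate at least $g$ until it is $\mathbb R^r$. This is the case by the definition of $g$. Hence, for fixed $c>0$,

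$$\Pr\{\text{a given row does not span by time }ch\}\le\Pr\{\operatorname{Poi}(c\log n)<r\}=n^{-c+o(1)}.\tag{3.1}$$

The same holds for columns, so $t_0\le ch$ whp for every $c>1$.

For the other direction, suppose without loss of generality that $g$ is attained in the row space, on a support $\Gamma$. Each row independently has no arrival in $\Gamma$ by time $ch$ with probability $n^{-c}$. For $c<1$, whp some row has none. Therefore

$$t_0=(1+o(1))h\quad\text{whp}.\tag{3.2}$$

We next define a notion of small set adapted to $M$. Choose a basis of the column space greedily, taking each vector to have smallest support outside the span of the preceding ones. Let $A_1,\dots,A_r$ be the supports. Define $B_1,\dots,B_r$ from the row space in the same way. For a row set $E$ and a column set $F$, put

$$\rho(E)=\sum_a\frac{|E\cap A_a|}{|A_a|},\qquad \rho'(F)=\sum_b\frac{|F\cap B_b|}{|B_b|}.$$

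Below, a *support* means the support $\Gamma$ of a nonzero vector of the column space, or of the row space, as the context requires. The greedy choice gives

$$\Gamma\subseteq\bigcup_{a:\,|A_a|\le|\Gamma|}A_a,\qquad\text{and hence}\qquad |E\cap\Gamma|\le\rho(E)|\Gamma|,\quad \rho(\Gamma)\ge1/r.\tag{3.3}$$

The same holds for $B_b$ and $\rho'$. By Markov's inequality, a random set that contains each row with probability $o(1)$ has $\rho=o(1)$ whp.

Call $(E,F)$ a *stopping pair* if both of the following hold:

- for each $i\in E$, the vectors $v_j$ with $(i,j)\in\Omega$ and $j\notin F$ do not span $\mathbb R^r$;
- for each $j\in F$, the vectors $u_i$ with $(i,j)\in\Omega$ and $i\notin E$ do not span $\mathbb R^r$.

**Lemma 3.1.** *There is $\theta=\theta(r)>0$ such that whp, at time $t_0$ and all later times, the only stopping pair with $\rho(E),\rho'(F)\le\theta$ is $(\emptyset,\emptyset)$.*

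PROOF. It suffices to consider time $t_0$, and we may assume $0.9h\le t_0\le2h$. Put
$$C_1=10(r+2),\qquad \kappa=0.01/C_1,\qquad \kappa'=\kappa/(2r).$$
Call a support *large* if its size exceeds $C_1g$. Call a row *poor* if it has fewer than $0.01\log n$ arrivals in some support by time $0.9h$, and *rich* otherwise. Define poor and rich columns symmetrically.

A given row is poor with probability at most $n^{-3/4}$. To see this, delete each arrival independently with probability $0.1$. A poor row then fails to span with probability at least $0.1^{0.01\log n}\ge n^{-0.03}$. By (3.1), the overall probability of this failure is at most $n^{-0.81+o(1)}$.

We show that the following four properties, and their transposes, hold whp. We use the bound $\Pr\{\operatorname{Poi}(\nu)\ge k\}\le(e\nu/k)^k$.

*(a) Every row has at least $0.45h|\Gamma|$ arrivals by time $0.9h$ in every large support $\Gamma$.*

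A support is the complement of the set of $v_j$ in a subspace spanned by fewer than $r$ of them. So there are at most $n^r$ supports. For one row and one large support, the Chernoff bound gives failure probability at most $\exp(-0.9h|\Gamma|/8)\le n^{-r-2}$.

*(b) For every $b$, every row has at most $\kappa'h|B_b|$ arrivals by time $2h$ in the poor columns of $B_b$.*

By Markov's inequality, the set of poor columns has $\rho'\le n^{-1/2}$ whp. Condition on this set. Different columns are independent, and being poor is a decreasing event. By Harris' inequality [12], the count in question is dominated by a Poisson variable of mean $2hn^{-1/2}|B_b|$. Since $\kappa'h|B_b|\ge\kappa'\log n$, the failure probability is $n^{-\omega(1)}$.

*(c) Let $B^0$ be the union of the $B_b$ of size at most $C_1g$. No poor row has an arrival by time $2h$ in a poor column of $B^0$.*

If $g\le\sqrt n$, then whp $B^0$ contains no poor column. Suppose $g>\sqrt n$. A violation at $(i,j)$ implies three independent events: an arrival at $(i,j)$, poverty of row $i$ when that position is ignored, and poverty of column $j$ when it is ignored. Ignoring one position increases the probability of poverty by a factor at most $e^h$. The expected number of violations is therefore at most
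$$n\cdot rC_1g\cdot2h\cdot e^{2h}n^{-3/2}=o(1).$$

*(d) Put $\theta=\kappa'^2/(e^3r^4)$. Let $E'\subseteq A_a$ have density $x\in(0,\theta]$ in $A_a$, and let $F'\subseteq B_b$ have density at most $r^2x$ in $B_b$. Then $E'\times F'$ has fewer than $k=\kappa'h|E'||B_b|$ arrivals by time $h$.*

For one pair,  the failure probability is at most $(er^2x/\kappa')^k\le(x/e)^{k/2}$. For given $|E'|$, the number of pairs is at most $(e/x)^{x|A_a|+r^2x|B_b|}$. This is at most $(e/x)^{k/4}$ for large $n$, because
$$k\ge\kappa'x\log n\cdot\max(|A_a|,|B_b|).$$
Also $k\ge\kappa'|E'|\log n$. So the total failure probability is at most $r^2\sum_{l\ge1}n^{-\kappa'l/4}=o(1)$.

Now assume (a)–(d) and their transposes. Let $(E,F)$ be a stopping pair with $\rho(E),\rho'(F)\le\theta$, and let $E_1,F_1$ be its rich parts.

Each $i\in E$ has a support $\Gamma_i$ in which all of its arrivals up to time $t_0$ lie in $F$. If $i$ is rich, then by (a) and the definition of richness there are at least $\kappa h|\Gamma_i|$ such arrivals by time $0.9h$. By (b) and (3.3), at most $\kappa h|\Gamma_i|/2$ of them lie in poor columns. Using (3.3) again, we obtain

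$$\text{each }i\in E_1\text{ has at least }\kappa'h|B_b|\text{ arrivals in }F_1\cap B_b\text{ by time }h,\text{ for some }b=b(i).\tag{3.4}$$

By symmetry assume $\rho(E_1)\ge\rho'(F_1)$. If $\rho(E_1)>0$, then for some $a,b$ the set $\{i\in E_1\cap A_a:b(i)=b\}$ has density $x\ge\rho(E_1)/r^2$ in $A_a$. Together with $F'=F_1\cap B_b$, it contradicts (d). Thus $\rho(E_1)=\rho'(F_1)=0$. Now (3.4) and its transpose give $E_1=F_1=\emptyset$.

So any $i\in E$ is poor, and all its arrivals in $\Gamma_i$ lie in poor columns. By (a) and (b), $\Gamma_i$ is not large, so $\Gamma_i\subseteq B^0$. By the definition of $t_0$, row $i$ has an arrival in $\Gamma_i$. This contradicts (c). Hence $E=\emptyset$, and likewise $F=\emptyset$. ∎

PROOF OF THEOREM 3.1. By time $0.9h$, whp each block $A_a\times B_b$ has at least $\frac14(|A_a|+|B_b|)\log n$ arrivals. Apply Fact 1.1 to the polynomials $(M_{ij}-\langle u'_i,v'_j\rangle)^2$. It follows that whp *every* completion $M'$ of rank at most $r$ at time $t_0$ equals $M$ on all but an $o(1)$ fraction of each block.

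Fix such an $M'$. Draw $r$ rows $I$ from the probability measure $\rho/r$ and $r$ columns $J$ from $\rho'/r$, independently. By (3.3), $M_{IJ}$ is nonsingular with probability at least $r^{-4r}$. With probability $1-o(1)$ we have $M'_{IJ}=M_{IJ}$, and the sets

$$E=\{i:M'_{iJ}\ne M_{iJ}\},\qquad F=\{j:M'_{Ij}\ne M_{Ij}\}$$

satisfy $\rho(E),\rho'(F)\le\theta$. Choose $I,J$ with all these properties.

We may then take $u_i=M_{iJ}$ and $v_j=M_{IJ}^{-1}M_{Ij}$. Since $\operatorname{rank}(M')\le r$, the matrix $M'$ has the factors $u'_i=M'_{iJ}$ and $v'_j=M_{IJ}^{-1}M'_{Ij}$. For $i\in E$, the nonzero vector $u'_i-u_i$ is orthogonal to every $v_j$ with $(i,j)\in\Omega$ and $j\notin F$. The transposed statement also holds, so $(E,F)$ is a stopping pair. Lemma 3.1 gives $M'=M$, and thus $m_*=m_0$.

The number of entries revealed by time $t$ is binomial with mean $n^2(1-e^{-t})$. The asymptotic formula follows from (3.2). ∎

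### 3.2. Exact Completion

An algorithm that receives the entries in random order can simulate the arrivals with its own coins. It generates the sorted first-arrival times, which are independent of the order, and then the repeated arrivals. Polynomial precision changes all probabilities by $o(1)$. For now, suppose that $g$ is known.

When $g\ll n$, a direction of $M$ can live on very few rows and columns, and Theorem 2.1 applied to the whole matrix can miss it. We therefore locate such directions by Gaussian elimination, with a subroutine that reads almost all of one column without error.

Divide $[0,0.9h]$ into $r(4r+3)$ *windows* of equal length $ch$, and put $d=\lfloor(c/4)\log n\rfloor$. Each window is used at most once. Define
$$\beta_1=1/2,\qquad \beta_{k+1}=2^{-1/\beta_k^2}.$$
Let $k_0$ be the largest integer with $\beta_{2k_0+1}\ge1/\log\log n$. Then $k_0\to\infty$.

---

**Algorithm 2** Reading a column.

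**Input:** a column set $T$ with $|T|\ge g/2$, and $2r+1$ unused windows.

1. Choose $k$ uniformly from $\{k_0+1,\dots,2k_0\}$. Put $\beta=\beta_k$ and $\beta'=\beta_{k+1}$. Start with an empty list of vectors $\hat y_1,\dots,\hat y_l\in\mathbb Q^T$.
2. Open a new window. A row is *active* if it has at least $d$ arrivals in $T$, and its *samples* are the first $d$ of these. A vector $x\in\mathbb R^l$ *fits* the row if $\sum_px_p\hat y_p$ agrees with all but at most $\beta d/4$ of its samples. Let $S$ be the set of active rows with no fit.
3. If $S\ne\emptyset$, run Algorithm 1 on $S\times T$ with a new window and $\varepsilon=\beta'^2$. Append a uniformly random row of its output to the list, and return to Step 2.
4. Otherwise choose $j\in T$ uniformly. For each active row $i$ with exactly one fit $x$, report $\sum_px_p\hat y_p(j)$ as the value of $M_{ij}$.

---

All fits can be found by solving one linear system for each subset of the $d$ samples. This takes polynomial time, since $2^d\le n$.

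**Lemma 3.2.** *Whp Algorithm 2 terminates, all reported values are correct, and the set of unreported rows has $\rho=o(1)$.*

PROOF. We first isolate a part of $T$ on which nonzero row-space vectors have many nonzero entries. Restrict the row space of $M$ to $T$. Let $V_k$ be the span of its vectors with at most $\beta_k|T|$ nonzero entries. These spaces decrease with $k$, so $V_k=V_{k+1}$ with probability at least $1-r/k_0$.

In that case let $T^*\subseteq T$ be the common zero set of $V_k$. Then $|T\setminus T^*|\le r\beta'|T|$. Moreover, every row-space vector that does not vanish on $T^*$ has more than $\beta|T|$ nonzero entries in $T$.

We prove the following by induction on the length of the list. Whp each $\hat y_p$ differs from a true row $y_p$ in at most $\beta'|T|$ places, and the $y_p$ are linearly independent on $T^*$.

Let $D$ consist of $T\setminus T^*$ and the places where some $\hat y_p$ differs from $y_p$. Thus $|D|\le2r\beta'|T|$, and $D$ is determined before the window of Step 2 is opened. The probability that an active row has more than $\beta d/4$ samples in $D$ is at most
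$$2^d(2r\beta')^{\beta d/4}=n^{-\omega(1)}.$$
We may assume that this happens for no row.

Call a row *typical* if it is active and, for every row-space vector $y$ not vanishing on $T^*$, more than $\beta d/2$ of its samples lie in $\operatorname{supp}(y)\setminus D$. These sets have density at least $3\beta/4$ in $T$, and $\beta^2d\to\infty$. By Fact 1.1, each row is typical with probability $1-o(1)$. So the atypical rows have $\rho=o(1)$ whp. We now have two implications.

- If an active row equals $\sum_px_py_p$ on $T^*$, then $x$ fits it, because all disagreements lie in $D$.
- If $x$ fits a typical row, then the row equals $\sum_px_py_p$ on $T^*$. Otherwise their difference would produce more than $\beta d/2$ disagreements.

Let $O$ be the set of rows that, on $T^*$, lie outside the span of the $y_p$. Then $S\subseteq O$, and $S$ contains every typical row of $O$.

Suppose $O\ne\emptyset$. It is the set of $i$ with $u_i$ outside a proper subspace, so it contains a support. By (3.3), $|S|\ge g/2$. The next window has, on average, at least $(c/2)\log n\cdot\max(|S|,|T|)$ arrivals in $S\times T$. Since $\beta'\ge1/\log\log n$, Theorem 2.1 applies whp with $z=\sqrt{\log n}$. A random output row then has at most $\beta'|T|$ errors with probability at least $1-\beta'$. The corresponding true row belongs to $O$, which completes the induction.

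After at most $r$ additions, $O=S=\emptyset$. Whp the column chosen in Step 4 is outside $D$. The true coefficient vector fits every active row, so a unique fit is the true one and the reported value is correct. Every typical row has a unique fit. ∎

The transposed algorithm reads a row from a given row set.

---

**Algorithm 3** Exact completion, for a given $g$.

Start with empty pivot sets $I,J$ and empty sets $E,F$ of unread rows and columns. Repeat Steps 1–3 exactly $r$ times.

1. Let $R=M-M_{\cdot J}M_{IJ}^{-1}M_{I\cdot}$ (initially $R=M$). In a new window, compute $R_{ij}$ at the arrivals with $i\notin E$ and $j\notin F$. Let $T$ be the set of columns in which a nonzero value is found.
2. Read a column $j\in T$ by Algorithm 2, and add the unreported rows to $E$. Let $S=\{i\notin E:R_{ij}\ne0\}$.
3. Read a row $i\in S$, and add the unreported columns to $F$. Append $i$ to $I$ and $j$ to $J$.

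Then finish as follows.

4. Put $u_i=M_{iJ}$ for $i\notin E$ and $v_j=M_{IJ}^{-1}M_{Ij}$ for $j\notin F$.
5. Use all revealed entries. Whenever the known $v_j$ observed in a row $i\in E$ span $\mathbb R^r$, solve for $u_i$ and remove $i$ from $E$. Treat columns likewise. If $E$ and $F$ become empty, output $(\langle u_i,v_j\rangle)$.

---

PROOF OF THEOREM 3.2. Consider the correct value of $g$. Steps 1–3 use only arrivals before time $0.9h$. By (3.2), these are whp available at step $m_*$.

We show by induction that whp $M_{IJ}$ is known and nonsingular, that $M_{iJ}$ and $M_{Ij}$ are known for $i\notin E$ and $j\notin F$, and that $\rho(E),\rho'(F)=o(1)$.

While $|I|<r$, the matrix $R$ is nonzero. Its rows lie in the row space of $M$ and its columns in the column space. By (3.3), it has at least $(1-o(1))g$ nonzero columns outside $F$, and each of them has at least $(1-o(1))g$ nonzero entries outside $E$. Each such column enters $T$ with probability at least $1-n^{-c+o(1)}$. Hence $|T|\ge g/2$ whp.

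Lemma 3.2 therefore applies in Step 2. The column $R_{\cdot j}$ is nonzero and is now known outside $E$, so $|S|\ge g/2$ by (3.3). Lemma 3.2 applies again in Step 3. The enlarged pivot matrix is known, and it is nonsingular because $R_{ij}\ne0$. This completes the induction.

After $r$ pivots, $M=M_{\cdot J}M_{IJ}^{-1}M_{I\cdot}$. So all vectors computed in Steps 4 and 5 are correct. When Step 5 can make no further progress, $(E,F)$ is a stopping pair with $\rho(E),\rho'(F)=o(1)$. It is empty by Lemma 3.1, and the output is $M$. This holds for all $m\ge m_*$ on a single event.

Finally, run Algorithm 3 for each $g=1,\dots,n$. Abandon a trial if it needs unavailable arrivals or exceeds the polynomial time bound of a successful trial. Return any output that agrees with all revealed entries. Every output has rank at most $r$, so for $m\ge m_*$ the returned matrix is $M$. ∎

## 4. Examples

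### 4.1. Matrices in General Position

Suppose every $r\times r$ minor of $M$ is nonzero. Then $g=n-r+1$, and $m_0$ is the first step at which every row and column contains $r$ revealed entries. Theorem 3.2 completes $M$ whp at exactly that step, which is $(1+o(1))n\log n$. No lower bound on the minors is needed. An example is $M_{ij}=(2^i+3^j)^{r-1}$, whose entries range over exponentially different magnitudes when $r\ge2$.

### 4.2. Incoherent Matrices

Suppose all leverage scores are at most $\mu_0r/n$. A unit vector in the row or column space then has squared coordinates at most $\mu_0r/n$, so $g\ge n/(\mu_0r)$. For fixed $r$, the algorithm succeeds whp after at most $(1+o(1))\mu_0rn\log n$ entries, whatever the condition number.

### 4.3. Comparison with the Nuclear Norm

Let $M=ww^T$ with $w=(n,1,\dots,1)^T$. Here $g=n$, so $m_*=(1+o(1))n\log n$. Put $q=w_1^2/\|w\|^2>1/2$. The derivative of the nuclear norm at $M$ in the direction $-e_1e_1^T$ is $-q+(1-q)<0$. Hence $M$ is not a nuclear norm minimizer until the entry $(1,1)$ is revealed. Nuclear norm minimization therefore succeeds from $m$ entries with probability at most $m/n^2$.

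## 5. Conclusion

For every rational square matrix of fixed rank, a polynomial-time nonconvex method needs, with probability tending to one, no more uniformly random entries than rank minimization. The main tool is a continuation scheme that completes almost all entries of an arbitrary low-rank matrix exactly from a number of samples linear in the dimension.

The results have three limitations. Theorem 2.1 allows any rank, but its polynomial dependence on $r$ is much worse than the nearly linear dependence in [13]. Theorems 3.1 and 3.2 are proved only for fixed rank and noiseless entries. The constants are large, and the failure bound in Theorem 3.2 decreases very slowly, so we make no claim of practical speed.

## Appendix

**(A) PROOF OF PROPOSITION 2.1.** Put $k=2r$. A finite family of vectors spanning at most $k$ dimensions contains a basis of maximal volume. By Cramer's rule, every member of the family is a combination of this basis with coefficients in $[-1,1]$.

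Draw $q=\lfloor1/(2\eta)\rfloor$ uniform rows $I$ and $q$ uniform columns $J$, independently. With probability at least $1-q^2\eta^2\ge3/4$, all entries of $R_{IJ}$ have absolute value at most one.

Let $S$ be the set of rows of $R$ that are combinations of the rows in $I$ with coefficient $\ell_1$-norm at most $k$. Define $T$ likewise. Among any $q+1$ drawn rows, at most $k$ fail to be such a combination of the others. By exchangeability,
$$\mathbb E\,|S^c|/n_1\le k/(q+1)\le2k\eta,$$
and the same holds for $T$. By Markov's inequality, $|S^c|/n_1+|T^c|/n_2\le8k\eta=\gamma$ with probability at least $1/2$.

Fix a draw with both properties. Expanding first the row and then the column gives $|R_{ij}|\le k^2$ on $S\times T$. A maximal-volume row basis of $R^\circ$ gives a factorization of inner dimension at most $k$. The entries of the first factor are bounded by $1$ and those of the second by $k^2$. Thus $\|R^\circ\|_{\max}\le k^3=K$. ∎

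**(B) PROOF OF PROPOSITION 2.2.** We follow the four steps of a round.

*Fit.* Put $R=\widetilde M-X$. By (2.1) and (S1), Proposition 2.1 applies and gives $S,T,R^\circ$. The indicator of the complement of $S\times T$ has max-norm at most two. So by (S2) and (2.1), the sample mean of $|R-R^\circ|$ is at most $\gamma+\eta$.

Since $R^\circ$ is feasible in Step 1, the sample mean of $|Y-R^\circ|$ is at most $2\gamma+3\eta$. By (S2), its full mean is at most $2\gamma+4\eta\le36r\eta$. Its entries are at most $2K$, so $\|Y-R^\circ\|_{\rm rms}^2\le72rK\eta$. As $\operatorname{rank}(R^\circ)\le2r$,

$$\|W-R^\circ\|_{\rm rms}\le2\sqrt{72rK\eta}+\eta\le18\sqrt{rK\eta}\le\tau.$$

Consequently $\widetilde M-Z=G+H$, where $G=R-R^\circ$ and $H=R^\circ-W$ satisfy

$$G=0\text{ on }S\times T,\qquad |G_{ij}|\le1\text{ on }\Omega,\qquad \operatorname{rank}(H)\le4r,\qquad \|H\|_{\rm rms}\le\tau.\tag{5.1}$$

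We apply every halving to $G$ and $H$ as well. This preserves (5.1).

*Balance.* We claim that $\bar\sigma_{r+1}(Z)\le4\tau$ at the end of Step 2. We may assume $\bar\sigma_{r+1}(Z)\ge\tau$. Write $Z=U\Sigma V^T+Z'$, where the first term collects the singular values with $\bar\sigma_l\ge\tau$.

For these values $\varphi(\bar\sigma_l^2)\ge1/2$. So each row of $U$ has squared norm at most $2\mu/n_1$, and
$$\|U_{S^c}\|_F^2\le2\mu\gamma\le1/2.$$
The smallest singular value of $U_S$ is therefore at least $2^{-1/2}$. The same holds for $V_T$. On the other hand, (5.1) gives

$$U_S\Sigma V_T^T=\widetilde M_{ST}-H_{ST}-Z'_{ST},$$

and $\operatorname{rank}(\widetilde M)\le r$. Comparing singular values of index $r+1$ gives $\frac12\bar\sigma_{r+1}(Z)\le2\tau$, as claimed.

*Truncate.* Since $\operatorname{rank}(Z)\le3r$, Step 3 yields

$$\|Z-X\|_{\rm rms}\le4\sqrt{2r}\,\tau+\tau\le7\sqrt r\,\tau.\tag{5.2}$$

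Thus $\widetilde M-X=G+H'$, where $\operatorname{rank}(H')\le8r$ and $\|H'\|_{\rm rms}\le8\sqrt r\,\tau$.

*Continue.* It suffices to exhibit cheap halvings that make both $G$ and $H'$ at most $1/4$ in absolute value on $\Omega$. Then (2.1) holds after doubling.

For $G$, halve twice each row outside $S$ and each column outside $T$. This costs at most $2\gamma$.

For $H'$, let $p_l,q_l$ be its left and right singular vectors, and put

$$x_i=n_1\sum_l\bar\sigma_l(H')p_l(i)^2,\qquad y_j=n_2\sum_l\bar\sigma_l(H')q_l(j)^2.$$

By Cauchy–Schwarz, $|H'_{ij}|\le\sqrt{x_iy_j}$. The averages of the $x_i$ and of the $y_j$ both equal $\sum_l\bar\sigma_l(H')\le23r\tau$. Halve row $i$ a further $\lfloor4x_i\rfloor$ times and column $j$ a further $\lfloor4y_j\rfloor$ times. Since $x\,4^{-\lfloor4x\rfloor}\le1/4$ for $x\ge0$, all entries of $H'$ become at most $1/4$ in absolute value.

The total cost is at most $2\gamma+184r\tau\le\varepsilon/40$. This proves (i).

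*The potential.* With $\alpha'=\alpha/(n_1n_2)$, and $z_i^T$ denoting row $i$ of $Z$,

$$P(Z)=\log\det(I+\alpha'Z^TZ),\qquad \ell_i(Z)=\alpha'z_i^T(I+\alpha'Z^TZ)^{-1}z_i.$$

By the matrix determinant lemma, halving row $i$ changes $P$ by $\log(1-\frac34\ell_i)\le-\frac34\ell_i$. The same holds for columns. So no halving increases $P$, and Step 2 decreases it by at least $\frac34\mu c$.

If $\operatorname{rank}(A)\le k$ and $w=\|A-B\|_{\rm rms}$, Weyl's inequality gives $\bar\sigma_l(A)\le\bar\sigma_l(B)+w$. Hence

$$P(A)\le P(B)+k\log(2+2\alpha w^2).$$

Since $\|W\|_{\rm rms}\le K+\tau\le2K$, Step 1 increases $P$ by at most $3r\log(10\alpha K^2)$. By (5.2), Step 3 increases it by at most $r\log(100r)$. Doubling adds at most $r\log4$. The sum is at most $\Delta$, which proves (ii). ∎

**(C) PROOF OF THEOREM 2.1.** The quantities $K$ and $1/\eta$ are polynomially bounded in $r/\varepsilon$. Fact 1.2 gives (S2). Fact 1.1 gives (S1) when applied to

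$$(\xi_i\zeta_jM_{ij}-\langle u_i,v_j\rangle)^2-1,$$

which has degree four in $(r+1)(n_1+n_2)$ variables. So both properties hold with probability at least $1-2e^{-z}$.

The invariant (2.1) holds initially, and Step 4 restores it in each round. Initially $P=0$, and $P$ is always nonnegative. By Proposition 2.2, the total cost after $s$ rounds satisfies

$$\frac1{n_1}\sum_ia_i+\frac1{n_2}\sum_jb_j\le\frac{\varepsilon s}{40}+\frac{4\Delta s}{3\mu}\le\frac{\varepsilon s}8.\tag{5.3}$$

By Markov's inequality, $a_i+b_j\le s/2$ on all but an $\varepsilon/4$ fraction of the positions. By (S1), $|\widetilde M_{ij}-X_{ij}|\le1$ on all but an $\eta^2\le\varepsilon/4$ fraction. At each remaining position, for $s=6L+4$,

$$\big|M_{ij}-2^{L-s+a_i+b_j}X_{ij}\big|\le2^{L-s/2}=2^{-2L-2}.$$

Distinct fractions with denominators at most $2^L$ differ by at least $2^{-2L}$. So rounding returns $M_{ij}$ exactly.

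It remains to bound the running time. Step 1 is a bounded, strictly feasible semidefinite program, needed only to additive accuracy. The scores are rational functions of $Z$. Step 4 minimizes the cost of nonnegative integer increments $a'_i,b'_j$ subject to

$$a'_i+b'_j\ge\big\lceil\log_2|\widetilde M_{ij}-X_{ij}|\big\rceil$$

at the sampled positions with nonzero residual. Its constraint matrix is the incidence matrix of a bipartite graph, so linear programming solves it.

The number of halvings is polynomial by (5.3). The bound $P(X)\le s\Delta$ keeps the logarithms of all norms polynomial. The tolerances in Steps 1 and 3 therefore allow $W$ and $X$ to be stored as products of rational factors with a fixed polynomial number of bits. The final rounding uses continued fractions. On samples violating (S1) or (S2), the algorithm is stopped when it exceeds the resulting time bound. ∎
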